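# Adaptive Loss Weights and Momentum: Sharp Orders of the Stable Learning Rate and an Unstable Network for Laplace's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Physics Informed Neural Networks are often trained with loss weights that are recomputed from the losses. We study how such weights restrict the learning rate of gradient descent with momentum $\beta$. We consider $C^1$ rules that depend only on the ratios of the previous step's losses, and take the worst case over strictly convex quadratic losses with a common minimizer and curvature at most one. Fixed weights summing to one allow every learning rate below $2(1+\beta)$. We prove that for *every* non-constant rule whose weights sum to one, the threshold has exact order $(1-\beta)^2$, with constants depending on the rule. For weights proportional to the losses, a different normalization raises it to exact order $1-\beta$. Finally, for Laplace's equation with $\mathrm{ReLU}^2$ boundary data, nearly equidistributed collocation points and $\beta$ close to one, we construct a shallow network with zero training loss that is stable under full-batch training with fixed weights and unstable with proportional weights.

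**Keywords:** Physics Informed Neural Networks, adaptive loss weights, heavy ball method, parametric resonance, Laplace's equation

## 1. Introduction

A Physics Informed Neural Network (PINN) has to reduce at least two losses: a loss $L_1$ for the differential equation and a loss $L_2$ for the boundary values. Their relative weight is hard to choose in advance, so it is often adapted during training [3, 12].

Vaishampayan [10] studies Laplace's equation on the half-plane with boundary values $\mathrm{ReLU}^2(x)$. After discussing approximation in Barron spaces, that paper trains a shallow network with momentum $0.99$ on the loss
$$(1-\mu)L_1+\mu L_2,\qquad \mu=\frac{L_2}{L_1+L_2}, \tag{1}$$
where $\mu$ is computed from the previous step. The approximation theory has been developed further in [11, 13]. To our knowledge, the stability of the training rule has not been analyzed. Each step uses a convex combination of the two gradients, which suggests the question: *if training converges for every fixed choice of weights, does it still converge when the weights follow the losses?*

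We show that it need not, and we determine by how much the learning rate must be reduced. For strictly convex quadratic losses with a common minimizer and curvature at most one, the worst-case thresholds at momentum $\beta$ are as follows.

| Weights, computed from the previous step | Threshold for the learning rate |
|---|---|
| fixed, with sum one | $2(1+\beta)$ (classical) |
| $L_i/\sqrt{2(L_1^2+L_2^2)}$ | exact order $1-\beta$ |
| $L_i/(L_1+L_2)$, as in (1) | exact order $(1-\beta)^2$ |

A better formula for $\mu$ cannot improve the last order. It is the same for every non-constant, scale-invariant $C^1$ rule whose weights sum to one. On the other hand, the weights in the last two rows differ only by a common factor between $1$ and $\sqrt2$.

Section 3 proves these statements for any number of losses. Section 4 exhibits the instability in the boundary value problem of [10], with all network parameters trained.

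## 2. Weighting Rules and Momentum

Let $m\ge2$ and $\mathbf 1=(1,\dots,1)$. A *rule* is a map $w:[0,\infty)^m\setminus\{0\}\to[0,1]^m$ that is $C^1$ up to the boundary and satisfies
$$w(s\ell)=w(\ell)\quad(s>0),\qquad 0<\sum_i w_i(\ell)\le1 .$$
We set $w(0)=w(\mathbf 1)$. By compactness, $\sum_iw_i$ is bounded away from zero. Given losses $L=(L_1,\dots,L_m)$, a learning rate $\eta>0$ and a momentum $\beta\in[0,1)$, we study
$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta\sum_{i}w_i\big(L(\theta_{t-1})\big)\nabla L_i(\theta_t). \tag{2}$$
A run starts *at rest* if $\theta_{-1}=\theta_0$.

The weighted loss is $\Phi(L)$, where $\Phi(\ell)=\sum_i\ell_iw_i(\ell)$. We call the rule *conservative* if $w=\nabla\Phi$. For such a rule, holding the weights fixed while differentiating gives the true gradient of the weighted loss.

The *Euclidean rule* $w_i=\ell_i/(\sqrt m\,|\ell|)$ is conservative, with $\Phi=|\ell|/\sqrt m$. The *proportional rule* $w_i=\ell_i/\sum_j\ell_j$ of (1) is not, for a general reason.

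**Lemma 1.** *A conservative rule with $\sum_iw_i\equiv1$ is constant.*

*Proof.* The assumptions give $\Phi(\ell+s\mathbf 1)=\Phi(\ell)+s$ for $s>0$. Differentiating in $\ell$ yields $w(\ell)=w(\ell+s\mathbf 1)=w(\ell/s+\mathbf 1)$. Now let $s\to\infty$. □

We also need a Lipschitz estimate that is independent of the dimension. For a tuple of vectors $r=(r^1,\dots,r^m)$, write $\ell(r)=(\frac12|r^i|^2)_{i\le m}$.

**Lemma 2.** *There is a constant $K$, depending only on $w$, such that*
$$|w(\ell(r))-w(\ell(r'))|\,|r|\le K|r-r'|.$$

*Proof.* If $r$ or $r'$ vanishes, this follows from the boundedness of $w$. Otherwise we may normalize $r$ and $r'$ inside $w$. The map $\ell(\cdot)$ is 1-Lipschitz on the unit sphere, $w$ is Lipschitz on the simplex $\{\sum_i\ell_i=\frac12\}$, and $\big|r/|r|-r'/|r'|\big|\le2|r-r'|/|r|$. □

With constant weights, (2) is Polyak's heavy ball method [7]. On smooth convex functions it converges for learning rates of order $1-\beta$ [4], and its acceleration on quadratics does not extend to all smooth strongly convex functions [5].

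Ugrinovskii, Petersen and Shames [9] prove convergence for sector-bounded gradients under a condition that becomes $\eta<2(1-\beta)^2/(1+\beta)$ for the sector $[0,1]$. Attouch and Maingé [1] have a similar condition for non-gradient forces in continuous time, where non-symmetric linear forces show that such a condition is needed. Banman et al. [2] show that an externally imposed periodic shift of the data can destabilize momentum through parametric resonance.

In our examples the matrix applied at each step is symmetric, and there is no external forcing. The resonance has to be started and sustained by the given rule itself.

## 3. Quadratic Losses with Adaptive Weights

A *quadratic problem* consists of losses
$$L_i(\theta)=c_i+\tfrac12\theta^TA_i\theta,\qquad c_i\ge0,\quad 0\prec A_i\preceq I,$$
with symmetric matrices $A_i$, in any finite dimension. Let $\eta^*(\beta)$ be the supremum of all $\eta$ for which $\theta_t\to0$ for every quadratic problem and all $\theta_{-1},\theta_0$.

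Multiplying all losses by $s\in(0,1]$ has the same effect as replacing $\eta$ by $s\eta$. Hence a single non-convergent run with learning rate $\eta$ shows that $\eta^*\le\eta$.

**Theorem 3.** *For every rule $w$ there are $c,C>0$ such that the following holds for all $\beta\in[0,1)$.*

*(a) If $w$ is constant, then $\eta^*(\beta)=2(1+\beta)/\sum_iw_i$.*

*(b) If $w$ is conservative and $\Phi$ is not concave, then $c(1-\beta)\le\eta^*(\beta)\le C(1-\beta)$.*

*(c) If $w$ is not conservative, then*
$$\frac{2(1-\beta)^2}{1+\beta}\le\eta^*(\beta)\le C(1-\beta)^2 .$$

The only rules left out are the non-constant conservative ones with concave $\Phi$. For these, no weight ever increases with its own loss.

Part (a) is classical: both roots of $r^2-(1+\beta-s)r+\beta$ lie in the open unit disk exactly when $0<s<2(1+\beta)$. For any rule, the scalar problem $L_i=\theta^2/2$ has constant weights, so
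$$\eta^*(\beta)\le\eta_{\max}:=4\Big/\sum_iw_i(\mathbf 1). \tag{3}$$
It therefore suffices to prove the upper bounds for $\beta$ close to one. These are the new part of the theorem, and they are proved in Sections 3.2–3.4.

Throughout, we write
$$\gamma=1-\beta,\qquad d_t=\theta_t-\theta_{t-1},\qquad H(\theta)=\sum_iw_i(L(\theta))A_i .$$
Then (2) reads $d_{t+1}=\beta d_t-\eta g_t$ with $g_t=H(\theta_{t-1})\theta_t$. For each problem, the matrices $H(\theta)$ are uniformly positive definite and at most $I$. Lemma 2 with $r^i=(A_i^{1/2}\theta,\sqrt{2c_i})$ gives
$$|(H(\theta)-H(\theta'))\theta|\le K_1|\theta-\theta'|,\qquad K_1=K\sqrt m . \tag{4}$$

### 3.1. Stable Learning Rates

The lower bound in (c) is essentially that of [9]. We give a direct proof, since our matrices vary in time. Let $V_t=|\gamma\theta_t+\beta d_t|^2+\beta|d_t|^2$. Expanding the squares gives
$$V_{t+1}-V_t=-2\eta\gamma\langle g_t,\theta_t\rangle+\frac{1+\beta}{\gamma}\Big(\eta^2|g_t|^2-\beta|\gamma d_t+\eta g_t|^2\Big).$$
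We have $|g_t|^2\le\langle g_t,\theta_t\rangle$. So if $\eta<2\gamma^2/(1+\beta)$, then $\sum_t\langle g_t,\theta_t\rangle<\infty$, and $\theta_t\to0$.

For the lower bound in (b) we adapt the usual energy argument [14]. Since $w$ is conservative, $F=\Phi\circ L\ge0$ has gradient $H(\theta)\theta$. By (4), this gradient is $(K_1+1)$-Lipschitz and $|g_t-\nabla F(\theta_t)|\le K_1|d_t|$. Consequently
$$\eta F(\theta_{t+1})-\eta F(\theta_t)\le-|d_{t+1}|^2+(\beta+\eta K_1)|d_t||d_{t+1}|+\tfrac12\eta(K_1+1)|d_{t+1}|^2 .$$
Thus $\eta F(\theta_t)+\frac12(\beta+\eta K_1)|d_t|^2$ decreases in each step by at least $\big(\gamma-\frac12\eta(3K_1+1)\big)|d_{t+1}|^2$. For $\eta<2\gamma/(3K_1+1)$ we obtain $d_t\to0$, hence $g_t\to0$ and $\theta_t\to0$.

### 3.2. Self-Excited Resonance

We identify $\mathbb R^2$ with $\mathbb C$ and fix $0<k<\frac14$. For $x=|x|e^{i\phi}$ define
$$G(x)=x\cos2\phi-k\bar x=\frac{x^2}{2\bar x}+\Big(\frac12-k\Big)\bar x,\qquad S_k=\{x\ne0:\sin^22\phi\ge3k\}.$$
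With $G(0)=0$, the map $G$ is Lipschitz and positively homogeneous.

We will see that every non-conservative rule can imitate the oscillator $\ddot x+x+\delta G(x)=0$. The term $-k\bar x$ detunes the two coordinates, so that an oscillation along a line opens into an ellipse. The term $x\cos2\phi$ then does positive work on each turn.

To prove this we use the method of averaging [8]. For $Z=(P,Q)\in\mathbb C^2$ let
$$Y(Z,\tau)=\big(ie^{-i\tau},-ie^{i\tau}\big)\,G\big(Pe^{i\tau}+Qe^{-i\tau}\big),\qquad Y_0(Z)=\frac1{2\pi}\int_0^{2\pi}Y(Z,\tau)\,d\tau .$$
The field $Y_0$ is Lipschitz and positively homogeneous. We denote its flow by $\Psi_s$.

**Lemma 4.** *There are a closed cone $\mathcal K\subset\mathbb C^2$ and $S,\varepsilon'>0$, depending only on $k$, with the following properties.*

*(i) If $x\in S_k$ has $\sin2\phi<0$ and $|Z-(x,x)|\le\varepsilon'|x|$, then $Z\in\mathcal K$.*

*(ii) If $Z\in\mathcal K$, $s\in[S,S+1]$ and $|Z'-\Psi_s(Z)|\le\varepsilon'|Z|$, then $Z'\in\mathcal K$ and $|Z'|\ge2|Z|$.*

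*Proof.* **The averaged equations.** Suppose $|Q|<|P|$, and put $\zeta=Q/\bar P$ and $x=Pe^{i\tau}+Qe^{-i\tau}$. Then
$$\frac{x^2}{\bar x}=\frac{P^2e^{3i\tau}+2PQe^{i\tau}+Q^2e^{-i\tau}}{\bar P}\sum_{j\ge0}\Big(-\frac{\bar Q}{\bar P}\Big)^je^{2ij\tau}.$$
The coefficients of $e^{i\tau}$ and $e^{-i\tau}$ are $P\zeta(2-|\zeta|^2)$ and $\bar P\zeta^2$. The corresponding coefficients of $\bar x$ are $P\bar\zeta$ and $\bar P$. Hence $\dot Z=Y_0(Z)$ reads
$$\dot P=iP\Big[\zeta\big(1-\tfrac12|\zeta|^2\big)+\big(\tfrac12-k\big)\bar\zeta\Big],\qquad \dot Q=-i\bar P\Big[\tfrac12\zeta^2+\tfrac12-k\Big].$$
By continuity this also holds for $|\zeta|=1$. With $z=i\zeta=z_1+iz_2$ and $\rho=1-|z|^2$, we find
$$\dot z=\tfrac12\rho^2-k(1+z^2),\qquad \frac{d}{ds}\log|P|=z_1\big(k+\tfrac12\rho\big). \tag{5}$$
In real form,
$$\dot z_1=\tfrac12\rho(\rho-2k)-2kz_1^2,\qquad \dot z_2=-2kz_1z_2,\qquad \dot\rho=z_1(4k-2k\rho-\rho^2). \tag{6}$$
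The positive root $\rho_*$ of $4k-2k\rho-\rho^2$ lies in $(2k,1)$. The point $z_*=\sqrt{1-\rho_*}$ is an equilibrium with Jacobian $\mathrm{diag}(-2z_*(\rho_*+k),-2kz_*)$, so it is asymptotically stable. While $z$ stays near $z_*$, (5) shows that $|P|$ grows exponentially.

**Solutions starting at rest.** For $Z=(x,x)$ as in (i) we have $z(0)=ie^{2i\phi}$. Thus $\rho(0)=0$ and $z_1(0)\ge\sqrt{3k}$.

As long as $z_1>0$, the function $\rho$ increases within $[0,\rho_*)$ and $|z_2|$ does not increase. While $\rho\le2k$ we therefore have $z_1^2=1-\rho-z_2^2\ge k$. So $\rho$ reaches some $\rho_1>2k$ in finite time, with $z_1$ still positive. From then on,
$$\dot z_1\ge\tfrac12\rho_1(\rho_1-2k)-2kz_1^2,$$
which keeps $z_1$ above a positive constant. By (6), $\rho\to\rho_*$ and $z_2\to0$, so $z\to z_*$. This solution stays in $|z|\le1$, so by uniqueness it does describe $\Psi_s(Z)$.

**The cone.** The set $U$ of all $Z\neq0$ for which $z(\Psi_s(Z))\to z_*$ is an open cone. Choose $b>0$ so small that the disk $|z-z_*|\le b$ lies in the open unit disk and in the basin of $z_*$. Let $\mathcal K$ be the union of $\{0\}$, the cone $\{|z-z_*|\le b\}$, and a small closed conic neighborhood of the points $(x,x)$ above.

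The intersection of $\mathcal K$ with the unit sphere is a compact subset of $U$, so $z(\Psi_s(Z))\to z_*$ uniformly on it. By (5), there is $S$ such that
$$|z(\Psi_s(Z))-z_*|\le b/2,\qquad |\Psi_s(Z)|\ge4|Z|\qquad(s\ge S,\ Z\in\mathcal K\setminus\{0\}).$$
Both claims follow for small $\varepsilon'$. □

We now pass to discrete time. We allow a general error term, which will absorb the friction, the delay and, in Section 4, the nonlinearity of the network.

**Proposition 5.** *Let $\ell\in(0,\infty)^m$ satisfy $\Phi(\ell)=1$ and $\nabla\Phi(\ell)\ne w(\ell)$, and let $0<k<\frac14$. There are diagonal $2\times2$ matrices $A_i$ with $\frac34\ell_iI\preceq A_i\preceq\frac54\ell_iI$, and constants $\varepsilon,c_0\in(0,1)$, with the following property. Put*
$$L_i(x)=\tfrac12x^TA_ix,\qquad g(x)=\sum_iw_i(L(x))A_ix .$$
*Let $0<h\le\varepsilon$, let $x_{-1}=x_0\in S_k$, and write $N_t=|x_t|+|x_t-x_{t-1}|/h$. If*
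$$|x_{t+1}-2x_t+x_{t-1}+h^2g(x_t)|\le\varepsilon h^2N_t\qquad(0\le t<T), \tag{7}$$
*then*
$$N_t\ge c_0\,e^{c_0h(t-s)}N_s\qquad(0\le s\le t\le T). \tag{8}$$

*Proof.* **The matrices.** The vector $\nabla\Phi(\ell)-w(\ell)=\sum_i\ell_i\nabla w_i(\ell)$ is nonzero, and it is orthogonal to $\ell$ by homogeneity. Since $w(\ell)\cdot\ell=1$, it is linearly independent of $w(\ell)$. We can therefore choose $p\in\mathbb R^m$ with
$$(\nabla\Phi(\ell)-w(\ell))\cdot p=1,\qquad w(\ell)\cdot p=-k .$$
Let $A_i=\mathrm{diag}(\ell_i+\delta p_i,\ \ell_i-\delta p_i)$. Then $A_ix=\ell_ix+\delta p_i\bar x$ and $L(x)=\frac12|x|^2(\ell+\delta p\cos2\phi)$. Expanding $w$ at $\ell$ gives, uniformly in $\phi$,
$$g(x)=x+\delta G(x)+o(\delta)|x| .$$
Let $\varepsilon_0>0$ be small, to be chosen in terms of $k$. Fix $\delta\in(0,\varepsilon_0]$ so that the remainder is at most $\varepsilon_0\delta|x|$ and the stated bounds on $A_i$ hold. Set $\varepsilon=\varepsilon_0\delta$.

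Define $\omega\in(0,\pi/3)$ by $h=2\sin(\omega/2)$. Then (7) becomes
$$x_{t+1}-2x_t\cos\omega+x_{t-1}=-\delta h^2\big(G(x_t)+e_t\big),\qquad |e_t|\le2\varepsilon_0N_t . \tag{9}$$
In the rest of the proof, implied constants depend only on $k$.

**Variation of constants.** Define $Z_t=(P_t,Q_t)$ by
$$x_j=P_te^{i\omega j}+Q_te^{-i\omega j}\qquad\text{for } j=t-1,\,t.$$
With $\tilde P=P_te^{i\omega(t-1/2)}$ and $\tilde Q=Q_te^{-i\omega(t-1/2)}$ we have
$$x_t+x_{t-1}=2\cos(\omega/2)(\tilde P+\tilde Q),\qquad x_t-x_{t-1}=ih(\tilde P-\tilde Q).$$
Hence $|Z_t|\asymp N_t$ and $Z_0=\frac12(x_0,x_0)+O(h|x_0|)$. Complex conjugation preserves (7), so we may assume that $x_0$ has $\sin2\phi<0$. Then $Z_0\in\mathcal K$ by Lemma 4(i).

The increments $\Delta P=P_{t+1}-P_t$ and $\Delta Q=Q_{t+1}-Q_t$ satisfy $\Delta Pe^{i\omega t}+\Delta Qe^{-i\omega t}=0$. Moreover, $\Delta Pe^{i\omega(t+1)}+\Delta Qe^{-i\omega(t+1)}$ equals the left side of (9). Solving these two equations gives
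$$Z_{t+1}=Z_t+\nu Y(Z_t,\omega t)+O(\nu\varepsilon_0|Z_t|),\qquad \nu=\frac{\delta h^2}{2\sin\omega}\asymp\delta h . \tag{10}$$

**Averaging.** Let $n=\lfloor2\pi/\omega\rfloor$, so that $n\nu\asymp\delta$. During $n$ steps, $Z_t$ changes by $O(\delta|Z_t|)$. The function $Y(Z,\cdot)$ is $O(|Z|)$-Lipschitz, so its mean over $n$ consecutive multiples of $\omega$ is $Y_0(Z)+O(h|Z|)$. Since $h,\delta\le\varepsilon_0$, summing (10) gives
$$Z_{t+n}=Z_t+n\nu Y_0(Z_t)+O(n\nu\varepsilon_0|Z_t|)=\Psi_{n\nu}(Z_t)+O(n\nu\varepsilon_0|Z_t|).$$
Choose a multiple $n'$ of $n$ with $n'\nu\in[S,S+1]$. The discrete Gronwall inequality yields
$$|Z_{t+n'}-\Psi_{n'\nu}(Z_t)|=O(\varepsilon_0|Z_t|)\qquad(t+n'\le T).$$
For small $\varepsilon_0$, Lemma 4(ii) and induction show that $Z_{jn'}\in\mathcal K$, and that the norm at least doubles from each multiple of $n'$ to the next. By (10), it changes by at most a bounded factor within $n'$ steps. Since $n'\asymp1/(\delta h)$, this proves (8). □

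### 3.3. Divergence for Non-Conservative Rules

The next theorem gives the upper bound in Theorem 3(c). It also shows that divergence can occur for most initial points, with zero initial velocity.

**Theorem 6.** *Let $w$ be a non-conservative rule and $0<q<1$. There are a quadratic problem on $\mathbb R^2$ with $c_i=0$ and diagonal $A_i$, a cone containing at least a fraction $q$ of all directions, and $c,C>0$ with the following property. If $C(1-\beta)^2\le\eta\le c$, then every run that starts at rest in the cone satisfies*
$$|\theta_t|+\frac{|\theta_t-\theta_{t-1}|}{\sqrt\eta}\ge c\,e^{c\sqrt\eta\,t}\,|\theta_0|\qquad(t\ge0).$$

*Proof.* By continuity, $\nabla\Phi(\ell)\neq w(\ell)$ at some $\ell\in(0,\infty)^m$. By homogeneity we may assume $\Phi(\ell)=1$. Choose $k$ so small that $S_k$ contains a fraction $q$ of all directions.

Take the matrices of Proposition 5, divide them by $\Lambda=\max_i\|A_i\|$, and set $h^2=\eta/\Lambda$. Then $\eta H(\theta)\theta=h^2g(\theta)$. By (4), the left side of (7) is at most
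$$(\gamma+\eta K_1)|d_t|\le\Big(\frac\gamma h+K_1\Lambda h\Big)h^2N_t .$$
For large $C$ and small $c$, both $h$ and the bracket are at most $\varepsilon$. Now apply (8). □

**Remark.** The delay plays no role here. With other constants, the proof also covers weights computed from the current losses. It covers Nesterov's variant, in which weights and gradients are evaluated at $\theta_t+\beta d_t$, because this changes the left side of (7) by $O(h^3N_t)$.

It also covers moving averages $\sum_j\pi_jw(L(\theta_{t-j}))$, where $\pi$ is a fixed probability distribution with finite mean and $\theta_s=\theta_0$ for $s<0$. By (4), the resulting error is $O(h^3\max_{s\le t}N_s)$, and (8) gives $\max_{s\le t}N_s\le N_t/c_0$ inductively.

### 3.4. The Cost of the Delay

For conservative rules the delay does matter. We now prove the upper bound in Theorem 3(b).

Since $\Phi$ is not concave, there are $\ell\in(0,\infty)^m$ and $\alpha\in\mathbb R^m$ with $\alpha^TD^2\Phi(\ell)\alpha>0$. By homogeneity, $D^2\Phi(\ell)\ell=0$. After adding a multiple of $\ell$ to $\alpha$ and rescaling, we may thus assume $0<\alpha_i\le1$.

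Consider the scalar problem $L_i(x)=\ell_i+\frac12\alpha_ix^2$. Then
$$xH'(x)=x^2\,\alpha^TD^2\Phi(L(x))\,\alpha>0\qquad\text{for small }x\ne0 .$$
Let $F(x)=\int_0^xsH(s)\,ds$. This function is $C^2$ and comparable to $x^2$. Fix $E_*>0$ such that $xH'(x)>0$ whenever $0<F(x)\le4E_*$. Put
$$h=\sqrt\eta,\qquad v_t=\frac{x_t-x_{t-1}}h,\qquad E_t=\frac{v_t^2+F(x_t)+F(x_{t-1})}2 ,$$
and assume $\gamma\le\varepsilon h^2$, with $\varepsilon\le1$ to be chosen. As $h\to0$, uniformly for bounded $(x_t,v_t)$,
$$\begin{aligned}
v_{t+1}-v_t&=-hF'(x_t)+\big(h^2x_tH'(x_t)-\gamma\big)v_t+o(h^2),\\
F(x_{t+1})-F(x_{t-1})&=hF'(x_t)(v_{t+1}+v_t)+o(h^2).
\end{aligned}$$
Multiplying the first line by $v_{t+1}+v_t$ and adding the second gives
$$E_{t+1}-E_t=\big(h^2x_tH'(x_t)-\gamma\big)v_t^2+o(h^2). \tag{11}$$

Suppose $E_t\in[2E_*,3E_*]$. For the next $n=\lfloor1/h\rfloor$ steps, the pair $(x_t,v_t)$ stays within $O(h)$ of a solution of $\ddot x=-F'(x)$ with energy in $[E_*,4E_*]$. No such solution has $x\dot x\equiv0$ on an interval. By compactness, all of them satisfy $\int_0^1xH'(x)\dot x^2\,ds\ge c_1$ for some $c_1>0$. Summing (11) gives
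$$E_{t+n}-E_t\ge h\big(c_1-8E_*\varepsilon-o(1)\big)>0, \tag{12}$$
provided $\varepsilon$ is small and $h\le h_0$.

Now start with $E_0\ge2E_*$ and suppose that $x_t\to0$. There is a last time $t$ with $E_t\ge2E_*$. Since $E_{t+1}<2E_*$, both $x_t$ and $v_t=(v_{t+1}+hH(x_{t-1})x_t)/\beta$ are bounded independently of $h$. By (11), $E_t\le3E_*$ if $h_0$ is small. Then (12) contradicts the choice of $t$.

So convergence fails whenever $\gamma/\varepsilon\le\eta\le h_0^2$. This completes the proof of Theorem 3. □

**Example.** With three losses, the effect of the delay can be seen in closed form. Let $L_j=\frac12x^TA_jx$, where the (semidefinite) $A_j$ are the orthogonal projections onto three lines in $\mathbb C$ at angles $j\pi/3$. The proportional rule gives $H(y)x=\frac12x+\frac14(y/\bar y)\bar x$. Hence $x_t=e^{i\omega t}$ solves (2) if $u=\cos\omega$ satisfies
$$\eta=2(1-\beta)/u,\qquad(1+\beta)u(1-u)=(1-\beta)\big(\tfrac12+u^2\big).$$
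For $\beta=0.99$ there is a root $u\in(0.99,1)$. This gives a non-convergent run with $\eta<0.021$. Any fixed positive weights with sum one converge for all $\eta<3.98$.

### 3.5. Loss of Acceleration

Suppose that $A_i\succeq I/\kappa$. With fixed weights, well-tuned momentum gives the asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step [7]. With a non-conservative rule, the worst case instead requires at least of order $\kappa/(1-\beta)$ steps to halve the error.

**Corollary 7.** *For every non-conservative rule there are $\kappa_0,C>0$ with the following property. Let $\kappa\ge\kappa_0$, and suppose that (2) with parameters $(\eta,\beta)$ converges from all initial data on all quadratic problems with $A_i\succeq I/\kappa$. Then one of these problems has a run $\theta_t=r^t$ with $r\ge1-C(1-\beta)/\kappa$.*

*Proof.* Take the problem of Theorem 6 for $q=\frac12$, and call its constants $c_1,C_1$. As in (3), we have $\eta\le\eta_{\max}$.

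Suppose that $C_1\gamma^2\le\min\{\eta,c_1\}$. Multiplying the losses by $\min\{1,c_1/\eta\}$ then gives a divergent problem whose matrices are bounded below by a constant depending only on $w$. For large $\kappa_0$ this contradicts the assumption. Hence $\min\{\eta,c_1\}<C_1\gamma^2$, and together with $\eta\le\eta_{\max}$ this gives $\eta\le C_2\gamma^2$.

The scalar problem $L_i=\theta^2/(2\kappa)$ has constant weights. Its characteristic polynomial is $(r-1)(r-\beta)+sr$, where $0<s\le C_2\gamma^2/\kappa\le\gamma^2/4$ for large $\kappa_0$. This polynomial is positive at $1$ and non-positive at $1-2s/\gamma$. It thus has a root $r\ge1-2C_2\gamma/\kappa$. □

Acceleration can be restored without giving up weights proportional to the losses. For the Euclidean rule,
$$\Phi(L(\theta))=\max_{\ell}\ \sum_iw_i(\ell)L_i(\theta)$$
is $1/(\kappa\sqrt m)$-strongly convex and $(K_1+1)$-smooth. Nesterov's variant with this rule is his accelerated method applied to $\Phi\circ L$. With the standard tuning, it converges at rate $1-c/\sqrt\kappa$ [6, Section 2.2].

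## 4. Physics Informed Neural Networks

We return to the problem of [10]. Let $\sigma=\mathrm{ReLU}^2$ and
$$u_\theta(x,y)=\sum_ja_j\,\sigma\big(\omega_j\cdot(x,y)+b_j\big),$$
where $\theta$ collects all $a_j,\omega_j,b_j$. Given distinct points $(x_j,y_j)\in[-1,1]\times(0,1]$ and distinct points $x_j'\in[-1,1]$, the losses are
$$L_1(\theta)=\frac1{n_1}\sum_{j=1}^{n_1}\big(\Delta u_\theta(x_j,y_j)\big)^2,\qquad L_2(\theta)=\frac1{n_2}\sum_{j=1}^{n_2}\big(u_\theta(x'_j,0)-\sigma(x'_j)\big)^2 .$$
We call the points *$\varepsilon_1$-equidistributed* if the empirical distribution functions of $(x_j)$ and of $(x_j')$ are uniformly within $\varepsilon_1$ of the uniform distribution function on $[-1,1]$. This holds for fine uniform grids, and with high probability for large uniform samples.

**Theorem 8.** *There are absolute constants $\varepsilon_1,c,C>0$ with the following property. For any $\varepsilon_1$-equidistributed points there is a network $\theta^*$ of width $n_1+n_2+2$ such that both losses vanish at $\theta^*$ and are smooth near it. Let $\lambda=\max_i\|\nabla^2L_i(\theta^*)\|$.*

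*(i) Fix weights $(1-\mu,\mu)$ with $0<\mu<1$, and let $\eta\lambda<2(1+\beta)$. Then every run starting at rest sufficiently close to $\theta^*$ stays close to $\theta^*$, and its losses tend to zero exponentially.*

*(ii) There are a non-empty open cone $\mathcal C$ and a level $L_*>0$ such that the following holds for the adaptive weights (1) whenever $C(1-\beta)^2\le\eta\lambda\le c$. Every run starting at rest in $\theta^*+\mathcal C$ sufficiently close to $\theta^*$ reaches $L_1+L_2\ge L_*$, however small its initial loss is.*

We construct the network and prove (i) in Section 4.1, and prove (ii) in Section 4.2. We write $L_i=\frac12|r^i(\theta)|^2$, where $r=(r^1,r^2)$ is the vector of suitably scaled residuals.

### 4.1. The Network

Choose a unit vector $e$ along which the collocation points have distinct projections $\tau_1<\dots<\tau_{n_1+n_2}$. Choose $\tau_j'\in(\tau_{j-1},\tau_j)$, where $\tau_0=-\infty$. The neuron $\sigma(e\cdot(x,y)-\tau'_j)$ vanishes near the first $j-1$ points. At the $j$-th point it has positive value and positive Laplacian.

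The residuals therefore depend on the outer weights of these neurons through an invertible triangular matrix. We choose these outer weights so that $r=0$.

Next, apply Proposition 5 to the proportional rule, with $k=\frac18$ and $\ell$ a multiple of $(40,1)$. This is allowed because
$$\partial_2\Phi-w_2=\frac{\ell_1(\ell_2-\ell_1)}{(\ell_1+\ell_2)^2}\ne0 .$$
We obtain diagonal matrices with $A_2\preceq A_1/24$, and absolute constants $\varepsilon,c_0$. Consider the two neurons
$$\varphi_1=s_1\sigma(x-1+l_1),\qquad\varphi_2=s_2\sigma(-x-1+l_2),\qquad s_j>0,\quad 0<l_j<1 .$$
Their supports are disjoint. For $x$ uniform on $[-1,1]$,
$$2\,\mathbb E(\Delta\varphi_j)^2=4s_j^2l_j,\qquad2\,\mathbb E\varphi_j^2=s_j^2l_j^5/5 .$$
The ratio of the second number to the first is $l_j^4/20$. We can therefore choose $l_j$ and $s_j$ so that the two numbers equal $(A_1)_{jj}$ and $(A_2)_{jj}$. We then move each $l_j$ by at most $\varepsilon_1$ so that no collocation point lies on a kink.

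Add the neurons $R\varphi_1$ and $R\varphi_2$ to the network, with outer weights $a=(a_1,a_2)=0$. The factors $Rs_j$ are absorbed into the inner weights and biases, and the large number $R$ is chosen below. This defines $\theta^*$.

Write $\theta-\theta^*=(a,\xi)$, where $\xi$ covers all other parameters. Near $\theta^*$ the map $r$ is smooth, and
$$J:=Dr(\theta^*)=(RB,\ D)$$
is surjective. Neither $B$ nor $D$ depends on $R$, because the derivatives with respect to the inner parameters of the two new neurons vanish at $a=0$. The two blocks of $B$ satisfy
$$B_i^TB_i=A_i+O(\varepsilon_1), \tag{13}$$
since the nonzero entries of $B_i^TB_i$ are empirical averages of bounded monotone functions.

For (i), let $W$ be the diagonal matrix of the fixed weights. As long as the iterates are near $\theta^*$, the residuals $r_t=r(\theta_t)$ satisfy
$$d_{t+1}=\beta d_t-\eta J^TWr_t+o(1)|r_t|,\qquad r_{t+1}=r_t+Jd_{t+1}+o(1)|d_{t+1}| ,$$
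where $o(1)$ tends to zero with the size of the neighborhood.

The linear part multiplies the component of $d_t$ in $\ker J$ by $\beta$. On the remaining variables it is the heavy ball method for $J^TWJ$ on $(\ker J)^\perp$, whose eigenvalues lie in $(0,\lambda]$. Its spectral radius is therefore less than one. So $(r_t,d_t)$ contracts geometrically in a suitable norm while $\theta_t$ is near $\theta^*$. The total displacement is $O(|r_0|)$, so a run that starts close enough never leaves the neighborhood. This proves (i).

### 4.2. Instability

Let $\Gamma=\|D\|+1$, and let $R$ be a large absolute multiple of $\Gamma$. All implied constants below are absolute. We have $\lambda\asymp R^2$. Set $h=R\sqrt\eta$. By the choice of $c$ and $C$, both $h$ and $\gamma/h$ are as small as we wish.

Choose $\varrho>0$ so that $r$ is smooth and $\|Dr-J\|\le1$ on the ball of radius $\varrho$ about $\theta^*$. The update direction in (2) is $Dr(\theta_t)^T\mathcal W(r_{t-1},r_t)$, where
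$$\mathcal W(r',r)=\big(w_1(\ell(r'))\,r^1,\ w_2(\ell(r'))\,r^2\big).$$
We have $|\mathcal W(r',r)|\le|r|$, and Lemma 2 gives
$$|\mathcal W(r',r)-\mathcal W(\tilde r,\tilde r)|\le K|r-r'|+(K+1)|r-\tilde r| . \tag{14}$$

Let
$$\mathcal C=\{(a,\xi):a\in\operatorname{int}S_k,\ |\xi|<c_0|a|/2\}.$$
From now on subscripts denote time. Put $N_t=|a_t|+|a_t-a_{t-1}|/h$ and assume $N_0<\varrho/4$. Let $T\le\infty$ be the first time with $N_T\ge\varrho/4$. We prove by induction that, for $t\le T$, the sequence $(a_s)$ satisfies (7) at all times $s<t$, and
$$|\xi_t|+|\xi_t-\xi_{t-1}|/h\le N_t . \tag{15}$$

This is clear for $t=0$. Suppose it holds up to some $t<T$. Then all iterates so far lie in the ball, and
$$|r_t-RBa_t|\le2\Gamma N_t,\qquad|r_t|=O(RN_t),\qquad|r_t-r_{t-1}|=O(RhN_t). \tag{16}$$
By (13), $B^T\mathcal W(Ba,Ba)=g(a)+O(\varepsilon_1|a|)$. Applying (14) with $\tilde r=RBa_t$, we obtain
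$$|a_{t+1}-2a_t+a_{t-1}+h^2g(a_t)|=O\Big(\frac\gamma h+h+\frac\Gamma R+\varepsilon_1\Big)h^2N_t .$$
This is at most $\varepsilon h^2N_t$ by our choice of constants, so (7) holds at time $t$. By (8),
$$N_s\le c_0^{-1}e^{-c_0h(t+1-s)}N_{t+1}\qquad(s\le t+1).$$
The gradient term in the update of $\xi$ at time $s$ has size at most $\eta\Gamma|r_s|=O(h^2\Gamma N_s/R)$. Since the run starts at rest and $\beta<1$,
$$|\xi_{t+1}-\xi_0|+\frac{|\xi_{t+1}-\xi_t|}h=O\Big(\frac\Gamma R\Big)\sum_{s=0}^{t}\big(h^2(t+1-s)+h\big)N_s=O\Big(\frac\Gamma R\Big)N_{t+1}.$$
Also $|\xi_0|\le c_0N_0/2\le N_{t+1}/2$. This proves (15) at time $t+1$ and closes the induction.

By (8), $T$ is finite. For small $h$, (7) gives $N_T\le2N_{T-1}<\varrho/2$. Hence $\theta_T$ lies in the ball, and the first estimate in (16) also holds at time $T$.

It remains to turn the size of $N_T$ into a lower bound for the loss. By (7), all second differences of $(a_s)$ before time $T$ are at most $C_3h^2N_T$ for an absolute constant $C_3$. Either $|a_T|\ge N_T/2$ or $|a_T-a_{T-1}|\ge hN_T/2$.

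In the second case, let $j=\lfloor1/(4C_3h)\rfloor$. Then $T\ge j$, because the run starts at rest. The last $j$ increments are within $hN_T/4$ of $a_T-a_{T-1}$, so $|a_T-a_{T-j}|\ge jhN_T/4$.

In both cases, $|a_s|\ge c_3N_T$ for some $s\le T$ and an absolute constant $c_3>0$. By (13) and (16), there is an absolute $c_4>0$ with
$$|r_s|\ge R|Ba_s|-2\Gamma N_T\ge(c_4R-2\Gamma)N_T\ge\varrho/4,$$
once $R/\Gamma$ is large. This proves (ii) with $L_*=\varrho^2/32$. □

## 5. Conclusion

Convergence for all fixed loss weights does not imply convergence for adaptive ones. On quadratic problems, every non-constant, scale-invariant $C^1$ rule with weights summing to one lowers the worst-case stable learning rate from $2(1+\beta)$ to order $(1-\beta)^2$. It also removes the worst-case acceleration of the heavy ball method. Normalizing the proportional weights by the Euclidean norm of the losses gives order $1-\beta$, and combining this with Nesterov's look-ahead restores acceleration.

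These are worst-case results for full-batch training. The constants in the instability results are not explicit, and the ranges of $\eta$ in Theorems 6 and 8(ii) are non-empty only for $\beta$ close to one. Theorem 8 concerns a constructed network and does not describe the run after it leaves the neighborhood of $\theta^*$. In particular, we make no claim about the individual experiments in [10]. The best constant for the rule (1), and the exact order for non-constant conservative rules with concave $\Phi$, remain open.
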